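# ON THE STABILITY OF THE KOHONEN GRIDS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

The $d$th tensor power of an equilibrium of the one-dimensional Kohonen algorithm is an equilibrium in dimension $d$. We ask when this grid is stable for every $d$. If all units are equally active, a single dimension settles the question. Otherwise, under an explicit sign condition, the grid is unstable for all large $d$. For uniform stimuli, the classical algorithm with $3^d-1$ neighbors has an unstable grid in high dimension, whatever the number $n\ge3$ of units per side. When adjacent units interact with weight $a$, the grid with $n=2$ is linearly stable in every dimension if and only if $a>\tanh(\frac1{16}\log2)$. For $n=3$ this happens for exactly one weight, $a=(7-\sqrt{17})/16$.

*Key words and phrases.* Self-organization, stochastic algorithms, grid equilibria, Fredholm determinants.

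## Introduction

The Kohonen algorithm [7] fits a lattice of units to a probability distribution. Its most familiar outcome is a square lattice spread over a uniformly weighted square. Fort and Pagès [5] proved that such grids are equilibria in any dimension, as soon as the stimuli distribution and the neighborhood function are products. In the plane and without neighbors, they found that all but the smallest uniform grids are unstable. So it is the neighborhood that holds a grid in place. Can a given neighborhood do so in every dimension?

THE PRODUCT ALGORITHM. Let $I=\{1,\dots,n\}$, $n\ge2$. Let $\mu$ be a probability measure on $[0,1]$ with a continuous positive density $f$, symmetric about $1/2$. The neighborhood function satisfies
$$1=\sigma(0)\ge\sigma(1)>\sigma(2)\ge\sigma(3)\ge\cdots\ge0.\tag{1}$$
In dimension $d$ the unit set is $I^d$, the stimuli $\omega^t$ are i.i.d. with law $\mu^{\otimes d}$, and $\sigma_d(\mathbf i,\mathbf j):=\prod_l\sigma(|i_l-j_l|)$. If $\mathbf j^{t+1}$ is the unit whose weight is closest to $\omega^{t+1}$, then
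$$X^{t+1}_{\mathbf i}=X^t_{\mathbf i}-\varepsilon_{t+1}\,\sigma_d(\mathbf i,\mathbf j^{t+1})(X^t_{\mathbf i}-\omega^{t+1}),$$
where $0<\varepsilon_t<1$, $\sum\varepsilon_t=\infty$ and $\sum\varepsilon_t^2<\infty$. Writing $C_{\mathbf j}(y)$ for the Voronoi cells, the associated ODE is $\dot y=-h_d(y)$, with
$$h_{d,\mathbf i}(y)=\sum_{\mathbf j}\sigma_d(\mathbf i,\mathbf j)\int_{C_{\mathbf j}(y)}(y_{\mathbf i}-\omega)\,\mu^{\otimes d}(d\omega).$$

We fix a zero $x$ of $h_1$ such that $0<x_1<\dots<x_n<1$ and $x_{n+1-i}=1-x_i$. Its cells are denoted by $C_j$ and their masses by $p_j$. The *grid* $x^{\otimes d}$, with weights $x_{\mathbf i}=(x_{i_1},\dots,x_{i_d})$, is a zero of $h_d$ ([5], Proposition 10). We write $\nabla h_d$ for the derivative at this point.

DEFINITION 1. The grid is *stable* if all eigenvalues of $\nabla h_d$ have positive real part. It is *unstable* if one of them has negative real part.

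DEFINITION 2. The *activity* of unit $i$ is $\zeta_i:=\sum_j\sigma(|i-j|)p_j$. The equilibrium $x$ is *balanced* if $\zeta_i$ does not depend on $i$.

EARLIER WORK AND MAIN RESULTS. For $d=1$, stability and convergence under log-concavity assumptions are established in [5] and [1]. Ritter and Schulten [10] analyzed translation-invariant lattices by Fourier methods, a setting in which all activities are equal. The closest results to ours are those of Section 3 of [5], surveyed in [2]. They concern planar grids and the addition of coordinates along which the network has a single unit. Both papers expect the uniform square grid with eight neighbors to be stable. To our knowledge, the dependence of grid stability on $d$ has not been studied.

For a balanced equilibrium, stability in one sufficiently large dimension implies stability in all dimensions (Theorem 1). Our main result, Theorem 2, shows that unequal activities destroy stability in high dimension whenever an explicit one-dimensional constant $\kappa$ is positive. Theorem 3 gives the three results on uniform stimuli stated in the abstract. In particular, the high-dimensional analogue of the eight-neighbor conjecture is false for every $n\ge3$.

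The idea is as follows. The activity of a unit of $I^d$ is a product of $d$ factors, so activities range over many orders of magnitude. On a given time scale, some units move and the others are frozen. It is classical that a matrix with a negative principal minor can be destabilized by such a separation of speeds [8]. We find the required negative determinant on an antisymmetric subspace, using Hoeffding's decomposition [6] and the central limit theorem for symmetric statistics [3].

Section 1 treats the linearization and the balanced case. Section 2 proves instability, and Section 3 deals with uniform stimuli. Two elementary computations are left to the Appendix.

## 1. The linearized product algorithm

### 1.1. *A factorization of $\nabla h_d$*

Let $c_j$ and $s_j$ be the mean and variance of $\mu$ conditioned on $C_j$, and set $g_j:=x_{j+1}-x_j$. Let $V$ be the space of functions that are affine on each $C_j$, with the inner product $\langle\cdot,\cdot\rangle$ of $L^2(\mu)$. The functions that are constant on each cell form a subspace $V_0$, identified with $\mathbb R^n$. We denote the orthogonal projection onto $V_0$ by $\Pi$. Its kernel consists of the functions $\hat v$, $v\in\mathbb R^n$, equal to $v_j(\omega-c_j)$ on $C_j$.

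Let $[\Phi]_j$ be the jump of $\Phi$ from $C_j$ to $C_{j+1}$, and let $f_j$ be the density at their common endpoint. Define $L:V\to V$ and $\Lambda:V_0\to V_0$ by
$$\langle\Psi,L\Phi\rangle=\sum_{j=1}^{n-1}\frac{f_j}{g_j}[\Psi]_j[\Phi]_j,\qquad\Lambda:=\Pi L|_{V_0}.$$
Define $K,O:V\to V_0$ and $J:V_0\to V$ by
$$(K\Phi)_i=\sum_j\frac{\sigma(|i-j|)}{\zeta_i}\int_{C_j}\Phi\,d\mu,\qquad(O\Phi)_i=\sum_j\frac{\sigma(|i-j|)}{\zeta_i}\int_{C_j}(\omega-x_i)\Phi\,d\mu,$$
and $Jv=v_j(\omega-x_j)$ on $C_j$. Then
$$K=K\Pi,\qquad K1=1,\qquad L1=0,\qquad O1=0,\qquad O\hat v=K(sv).\tag{2}$$
The identity $O1=0$ is the equilibrium equation. Let $Z$ be multiplication by $\zeta$. Parity always refers to the reflection $\omega\mapsto1-\omega$. The operators $K,L,Z$ preserve it, while $O$ and $J$ reverse it.

On $V_0$, $K$ is an irreducible aperiodic Markov matrix, reversible for the probability $\pi_i\propto p_i\zeta_i$. We equip $H:=\{\varphi\in V_0:\pi(\varphi)=0\}$ with the inner product $(\cdot|\cdot)$ of $L^2(\pi)$. We fix $\bar\rho\in(0,1)$ with $\|K|_H\|\le\bar\rho$.

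For an operator $A$, let $A_l$ denote its action on the $l$th tensor factor, and set $A^{(d)}:=\sum_{l\le d}A_l$. A displacement of the grid is a family $u=(u^1,\dots,u^d)$ with $u^l\in V_0^{\otimes d}$. Put
$$\mathcal Ju:=\sum_lJ_lu^l\in V^{\otimes d},\qquad(\mathcal O\Phi)^l:=(K\otimes\cdots\otimes O\otimes\cdots\otimes K)\Phi,$$
with $O$ in position $l$.

PROPOSITION 1. *We have $\nabla h_d=Z^{\otimes d}(\mathrm{Id}-T)$, where $T:=\mathcal OL^{(d)}\mathcal J$.*

PROOF. Let $\Psi_{\mathbf i}^l$ be the function equal to $\sigma_d(\mathbf i,\mathbf j)(\omega^l-x_{i_l})$ on cell $\mathbf j$, and let $\zeta_{\mathbf i}=\prod_k\zeta_{i_k}$. By Theorem 4 of [5], $h_d$ is $C^1$ near the grid. The derivative of $h^l_{d,\mathbf i}$ in the direction $u$ is $\zeta_{\mathbf i}u^l_{\mathbf i}$, minus the variation of $\int\Psi^l_{\mathbf i}\,d\mu^{\otimes d}$ due to the motion of the faces.

On cell $\mathbf j$, the function $\Phi=\mathcal Ju$ equals $u_{\mathbf j}\cdot(\omega-x_{\mathbf j})$, which is the derivative of $-\frac12\|\omega-y_{\mathbf j}\|^2$. Hence the face between $\mathbf j$ and its successor in direction $k$ advances with speed $-[\Phi]/g_{j_k}$. Its contribution is the integral of $[\Psi_{\mathbf i}^l][\Phi]/g_{j_k}$ against the density. No other face has positive area. The sum is $\langle\Psi^l_{\mathbf i},L^{(d)}\Phi\rangle=\zeta_{\mathbf i}(Tu)^l_{\mathbf i}$. □

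### 1.2. *The balanced case*

For nonempty $A\subset\{1,\dots,d\}$, let $U_A$ be the space of displacements such that:

* $u^l=0$ for $l\notin A$;
* for $l\in A$, $u^l$ lies in the tensor product of $V_0$ in position $l$, of $H$ in the other positions of $A$, and of $\mathbb R1$ elsewhere.

The space of all displacements is $\bigoplus_AU_A$.

PROPOSITION 2. *The operator $T$ is block triangular in this decomposition. Up to relabeling, its diagonal block on $U_A$ is an operator $T_k$ that depends only on $k=|A|$, and not on $d$. Moreover $\|T_k\|\le Ck^3\bar\rho^{\,k}$.*

PROOF. If $u\in U_A$, then $\mathcal Ju$ depends only on the coordinates in $A$. By (2), $(Tu)^l$ vanishes for $l\notin A$, and the other components are computed as if the coordinates outside $A$ were absent. So $Tu\in\bigoplus_{B\subset A}U_B$, which proves the first two claims.

Expanding $\mathcal O$, $L^{(k)}$ and $\mathcal J$ expresses $T_k$ as a sum of $k^3$ terms. Each acts as $K|_H$ on all but at most three factors, and as one of finitely many fixed operators on the remaining ones. □

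THEOREM 1. *Assume that $x$ is balanced, with activity $\zeta$. Then the spectrum of $\zeta^{-d}\nabla h_d$ is the union of the spectra of $\mathrm{Id}-T_k$, $1\le k\le d$. Consequently there is a $d_0$ such that the grid is stable in every dimension if and only if it is stable in dimension $d_0$.*

PROOF. Here $Z^{\otimes d}=\zeta^d\,\mathrm{Id}$. Choose $d_0$ such that $\|T_k\|<1$ for $k>d_0$. □

## 2. Instability in high dimension

Put $\psi:=\log\zeta-\pi(\log\zeta)\in H$. Let $\varphi^*\in H$ solve $\varphi^*-K\varphi^*=\psi$, and define
$$\kappa:=\langle\zeta,L\varphi^*\rangle=\sum_{j=1}^{n-1}\frac{f_j}{g_j}(\zeta_{j+1}-\zeta_j)(\varphi^*_{j+1}-\varphi^*_j).\tag{3}$$
We need a mild rank assumption:

$(\mathscr R)$ The matrix $[\sigma(|i-j|)]$ is injective on the even vectors or on the odd vectors.

It holds if $\sigma(2)=0$, because the kernel of an irreducible tridiagonal matrix has dimension at most 1. It also holds for exponential and Gaussian neighborhoods, whose matrices are positive definite.

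THEOREM 2. *If $(\mathscr R)$ holds and $\kappa>0$, then $\nabla h_d$ has a negative real eigenvalue for every large enough $d$.*

APPLICATION. If $n=3$ or $4$, the even part of $H$ is a line. Then $\varphi^*$ is a positive multiple of $\psi$, and (3) shows that $\kappa>0$ unless $x$ is balanced. Thus, under $(\mathscr R)$ and whatever the symmetric law $\mu$, a grid of side 3 or 4 can be stable in every dimension only if it is exactly balanced.

The proof occupies the rest of this section. Note that $\kappa>0$ implies $\psi\ne0$, and hence $n\ge3$.

### 2.1. *Reduction to an antisymmetric subspace*

For $\theta>0$ let $D_\theta:=Z^{\otimes d}(Z^{\otimes d}+\theta)^{-1}$. This operator multiplies by a constant on each cell, so $D_\theta\mathcal J=\mathcal JD_\theta$. On $V^{\otimes d}$, set
$$\mathcal M:=\mathcal J\mathcal O=\frac{d}{d\epsilon}\Big|_{\epsilon=0}(K+\epsilon JO)^{\otimes d}.$$
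Suppose that $\Phi=D_\theta\mathcal ML^{(d)}\Phi$ with $\Phi\neq0$. Then $u:=D_\theta\mathcal OL^{(d)}\Phi$ satisfies $\mathcal Ju=\Phi$. So $u\ne0$ and $u=D_\theta Tu$, which means $\nabla h_d\,u=-\theta u$.

Since $D_\theta\to0$ as $\theta\to\infty$, the intermediate value theorem reduces Theorem 2 to the following task. We must find a subspace $E$, invariant under $Z^{\otimes d}$ and $\mathcal ML^{(d)}$, and a $\theta>0$ such that
$$\det\big(\mathrm{Id}-D_\theta\mathcal ML^{(d)}\big)\big|_E<0.\tag{4}$$

Choose a parity for which $(\mathscr R)$ holds. Let $V'\subset V$ and $W\subset V_0$ be the subspaces of this parity. Set $q:=\dim W$ and $\delta:=\det(K|_W)$. As $W\cap H\ne\{0\}$, we have $0<|\delta|<1$. Given a decomposition $d=q+1+jq+m$, define
$$F:=\textstyle\bigwedge^{q+1}V',\qquad E:=F\otimes\big(\bigwedge^qW\big)^{\otimes j}\otimes\mathrm{Sym}^mV_0\ \subset V^{\otimes d}.$$
The middle factor is a line, and we omit it from the notation.

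LEMMA 3. *The space $E$ is invariant under $Z^{\otimes d}$ and $\mathcal ML^{(d)}$. There is an operator $M$ on $F$, independent of $j$ and $m$, such that on $E$*
$$\mathcal ML^{(d)}=\delta^{j+1}\Big\{M\otimes K^{\otimes m}\Lambda^{(m)}+M\big(L^{(q+1)}+j\operatorname{tr}\Lambda|_W\big)\otimes K^{\otimes m}\Big\}.\tag{5}$$
*Moreover, $M$ has a leading eigenvalue, by which we mean a positive, algebraically simple eigenvalue that strictly exceeds all the others in modulus.*

PROOF. Invariance under $Z^{\otimes d}$ is clear. The operators $L^{(d)}$ and $(K+\epsilon JO)^{\otimes d}$ preserve the larger space $F\otimes(\bigwedge^qV')^{\otimes j}\otimes\mathrm{Sym}^mV$.

Since $K|_{V'}$ has rank $q$, $K^{\otimes(q+1)}$ vanishes on $F$. We may therefore define $M$ by
$$(K+\epsilon JO)^{\otimes(q+1)}|_F=\epsilon\,\delta M+O(\epsilon^2).$$
On the larger space, $\mathcal M=\delta M\otimes K^{\otimes(jq+m)}$, and its range lies in $E$. On $\bigwedge^qW$, the operator $K^{\otimes q}$ is the scalar $\delta$, and $K^{\otimes q}L^{(q)}=K^{\otimes q}\Lambda^{(q)}$ is the scalar $\delta\operatorname{tr}\Lambda|_W$. This gives (5).

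Let $w$ span $\bigwedge^qW$. The range of $M$ lies in $w\wedge V'$. The elements of this space are the $w\wedge\hat v$, where $v$ has the parity opposite to that of $W$. We have $K\hat v=0$ and $Jv-\hat v\in V_0$, so (2) yields
$$M(w\wedge\hat v)=w\wedge JO\hat v=w\wedge\widehat{K(sv)}.$$
Thus the nonzero eigenvalues of $M$, with multiplicities, are those of $v\mapsto K(sv)$ on one parity class.

In the coordinates of the left half of $I$, the entries of this map are positive multiples of $\sigma(|i-i'|)\pm\sigma(n+1-i-i')$. By (1) they are nonnegative, and they are positive when $|i-i'|=1$ or $i=i'=1$. The matrix is primitive, and the Perron–Frobenius theorem applies. □

### 2.2. *The Gaussian limit*

Let $\gamma$ be the standard Gaussian measure on $H$. Define $\beta\in H$ by $(\beta|\varphi)=\pi(\Lambda\varphi)$ for $\varphi\in H$. By (3),
$$\big(\beta\,\big|\,(\mathrm{Id}-K)^{-1}\psi\big)=\kappa\Big/\sum_ip_i\zeta_i>0.\tag{6}$$
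Let $\Gamma$ be the Mehler operator on $L^2(\gamma)$,
$$\Gamma G(\xi)=\int G\big(K\xi+(\mathrm{Id}-K^2)^{1/2}\eta\big)\,\gamma(d\eta).$$
Let $A:=\Gamma\partial_\beta$, extended from polynomials by continuity. Let $\mathbf 1_\tau$ be multiplication by the indicator of $\{\xi:(\psi|\xi)>\tau\}$.

LEMMA 4. *The operator $A$ is trace class. Let $m\to\infty$ with $j=O(\log m)$ and $\delta^{j+1}\sqrt m\to z\in(0,\infty)$. Fix $\tau\in\mathbb R$ and set*
$$\theta:=(\det Z|_W)^j\exp\big(m\,\pi(\log\zeta)+\tau\sqrt m\big).$$
*Then the determinant in (4) converges to*
$$\Delta(z,\tau):=\det(\mathrm{Id}-zM\otimes\mathbf 1_\tau A\mathbf 1_\tau).$$

PROOF. View $\mathrm{Sym}^mV_0$ as the space of symmetric functions in $L^2(\pi^{\otimes m})$. It is spanned by the statistics
$$S_k(\varphi):=\binom mk^{-1/2}\sum_{l_1<\dots<l_k}\varphi(i_{l_1})\cdots\varphi(i_{l_k}),\qquad\varphi\in H,\ 0\le k\le m.$$
Different degrees are orthogonal, and $S_k(\varphi)$ and $S_k(\varphi')$ have inner product $(\varphi|\varphi')^k$. Hence there is an isometry into $L^2(\gamma)$ that sends $S_k(\varphi)$, for unit $\varphi$, to the Hermite polynomial $\mathrm{He}_k((\varphi|\xi))/\sqrt{k!}$. We transport all operators by this isometry and extend them by 0 on degrees above $m$.

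On degrees at most $m$, $K^{\otimes m}$ becomes $\Gamma$, whose norm on degree $k$ is at most $\bar\rho^{\,k}$. Since $\Lambda1=0$ and $\Lambda\varphi-(\beta|\varphi)1\in H$, the operator $\Lambda^{(m)}$ is the sum of two parts. The first preserves the degree $k$ and has norm at most $Ck$ there. The second is
$$S_k(\varphi)\mapsto\sqrt{k(m-k+1)}\,(\beta|\varphi)\,S_{k-1}(\varphi),$$
that is, $\sqrt{m-k+1}\,\partial_\beta$.

So on degree $k$, the operator $m^{-1/2}K^{\otimes m}\Lambda^{(m)}$ has norm at most $Ck\bar\rho^{\,k}$ and converges to $A$. The dimension of degree $k$ grows polynomially in $k$. By dominated convergence, $A$ is trace class and the convergence holds in trace norm. Also, $K^{\otimes m}$ is bounded in trace norm and $j\delta^{j+1}\to0$. Therefore the operator (5) tends to $zM\otimes A$ in trace norm.

Diagonalize $Z^{\otimes(q+1)}$ on $F$. Over an eigenvector with eigenvalue $\hat\zeta>0$, $D_\theta$ is multiplication by
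$$\big(1+\hat\zeta^{-1}e^{-\sqrt m\,(S_1(\psi)-\tau)}\big)^{-1}.$$
Any finite family of the $S_k(\varphi)$ converges jointly in law to the corresponding Hermite polynomials of a standard Gaussian vector [3]. Their second moments do not depend on $m$ and equal those of the limits, so their squares are uniformly integrable. As $(\psi|\xi)$ has no atom, the contractions $D_\theta$ converge weakly to $\mathrm{Id}\otimes\mathbf 1_\tau$.

The Fredholm determinant is Lipschitz on bounded sets for the trace norm ([11], Chapter 3). Up to an arbitrarily small error, we may thus replace (5) by a fixed operator of finite rank. The determinant then involves finitely many matrix elements of $D_\theta$, and weak convergence suffices. The limit is $\det(\mathrm{Id}-zM\otimes\mathbf 1_\tau A)=\Delta(z,\tau)$. □

### 2.3. *The sign of the limiting determinant*

LEMMA 5. *There is a $z_0>0$ such that, for every $z\ge z_0$, $\Delta(z,\tau)<0$ for some $\tau$.*

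PROOF. Conjugate $A$ to $L^2(H,d\xi)$ by the square root of the Gaussian density. An integration by parts shows that its kernel is $Ce^{-Q(\xi,\eta)}\ell(\xi,\eta)$, where $C>0$ and, with $Y:=(\mathrm{Id}+K)(\mathrm{Id}-K)^{-1}$ on $H$,
$$Q(\xi,\eta)=\tfrac18\big(\xi+\eta\,\big|\,Y^{-1}(\xi+\eta)\big)+\tfrac18\big(\xi-\eta\,\big|\,Y(\xi-\eta)\big),$$
$$\ell(\xi,\eta)=\big(\beta\,\big|\,(\mathrm{Id}-K^2)^{-1}(\eta-K\xi)\big).$$
Put $c_0:=1/(\psi|Y\psi)$ and $\xi_0:=c_0Y\psi$, so that $(\psi|\xi_0)=1$. Then
$$Q(\tau\xi_0+\xi,\tau\xi_0+\eta)=\tfrac12c_0\tau^2+\tfrac12c_0\tau(\psi|\xi+\eta)+Q(\xi,\eta).$$
Furthermore, $\ell(\xi_0,\xi_0)=c_0(\beta|(\mathrm{Id}-K)^{-1}\psi)$ is positive by (6).

Translate the half-space $\{(\psi|\xi)>\tau\}$ by $-\tau\xi_0$, and dilate the coordinate along $\psi$ by the factor $\tau$. This unitary change of variables divides the kernel by $\tau$. As $\tau\to+\infty$, the kernel of $e^{c_0\tau^2/2}\mathbf 1_\tau A\mathbf 1_\tau$ then tends, on $\{(\psi|\xi)>0\}^2$, to
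$$C\,\ell(\xi_0,\xi_0)\exp\big(-\tfrac12c_0(\psi|\xi+\eta)-Q(\xi^\perp,\eta^\perp)\big),$$
where $\perp$ denotes projection onto $\psi^\perp$. Since $Q$ is positive definite, the kernels for $\tau\ge1$ are dominated by a multiple of
$$\exp\big(-\tfrac12c_0(\psi|\xi+\eta)-c'(\|\xi^\perp\|^2+\|\eta^\perp\|^2)\big)$$
for some $c'>0$. So the convergence holds in Hilbert–Schmidt norm.

The limit kernel is symmetric and strictly positive. By Jentzsch's theorem it has a leading eigenvalue, and by Lemma 3 so does its tensor product with $M$. This property persists under small real perturbations.

Hence there are $\tau_0$ and $\vartheta\in(0,1)$ such that, for $\tau\ge\tau_0$, the operator $M\otimes\mathbf 1_\tau A\mathbf 1_\tau$ has a leading eigenvalue $\nu(\tau)$, and its other eigenvalues have modulus at most $\vartheta\nu(\tau)$. The function $\nu$ is continuous and tends to 0.

Let $z_0:=2/\nu(\tau_0)$. For $z\ge z_0$, choose $\tau\ge\tau_0$ with $1<z\nu(\tau)<1/\vartheta$. The determinant is the product of the factors $1-z\nu'$ over all eigenvalues $\nu'$. The leading factor is negative. The other real factors are positive, and the nonreal ones come in conjugate pairs. □

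PROOF OF THEOREM 2. For large $d$, let $j$ be the largest odd integer with $\delta^{j+1}\sqrt d\ge z_0$, and let $m=d-q-1-jq$. Then $j=O(\log d)$, $m/d\to1$ and $\delta^{j+1}\sqrt d<z_0/\delta^2$.

If the conclusion failed for infinitely many $d$, we could extract a subsequence along which $\delta^{j+1}\sqrt m\to z\ge z_0$. Lemmas 4 and 5 give (4) for its large terms, a contradiction. □

## 3. Uniformly distributed stimuli

In this section $\mu$ is uniform, $\sigma(1)=a\in(0,1]$ and $\sigma(k)=0$ for $k\ge2$. We take $a<1$ if $n=2$. The increasing equilibrium is then unique ([5], Theorem 3), hence symmetric. The choice $a=1$ gives the classical algorithm with $3^d-1$ neighbors.

THEOREM 3. (a) *Let $n=2$. The grid is stable in every dimension if and only if*
$$a>\tanh\big(\tfrac1{16}\log2\big)=0.04329\ldots.$$
*Strictly below this value, it is unstable for every $d\ge10$.*

(b) *Let $n=3$ and $a^*:=(7-\sqrt{17})/16=0.17980\ldots$. If $a=a^*$, the grid is stable in every dimension. If $a\ne a^*$, it is unstable for all large $d$.*

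(c) *Let $a=1$ and $n\ge3$. The grid is unstable for all large $d$.*

REMARK. The operator $T$ is the derivative of the batch version of the algorithm (see [4]), which replaces each weight by the $\sigma_d$-weighted mean of the stimuli. The bound of Proposition 2 is locally uniform in $a$, and the spectrum of each $T_k$ is continuous in $a$. So for $n=3$ and $a$ near $a^*$, all eigenvalues of $\mathrm{Id}-T$ have positive real part in every dimension. For these $a$, the instability in (b) is due entirely to the factor $Z^{\otimes d}$, and it disappears if the speed of each unit is divided by its activity.

### 3.1. *The blocks $T_k$ for $n\le3$*

Assume that $n\le3$, that $x$ is balanced and that $K$ is invertible on $V_0$. Then $\pi=p$. The space $H$ has an orthonormal basis consisting of an odd vector and, if $n=3$, an even one. Each basis vector $e$ is an eigenvector of $K$ and of $\Lambda$. For $v\in V_0$ of the parity opposite to $e$, set
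$$\chi(v):=\langle Jv,e\rangle,\qquad\chi'(v):=\langle v,K^{-1}Oe\rangle,\qquad b(v):=[\hat v]_j/[e]_j.$$
By symmetry, $b(v)$ does not depend on $j$.

Choose basis vectors $e_1,\dots,e_k$, with $Ke_l=\rho_le_l$ and $\Lambda e_l=\lambda_le_l$. Put $R:=\prod\rho_l$ and $\lambda:=\sum\lambda_l$. The associated *sector* consists of the displacements
$$u^l=e_1\otimes\cdots\otimes v_l\otimes\cdots\otimes e_k,\qquad1\le l\le k,$$
where $v_l$ replaces $e_l$ and has the opposite parity. Each sector is a joint eigenspace of the $k$ coordinate reflections, so it is invariant under $T_k$. For $n=3$ the sectors span the domain of $T_k$. For $n=2$ one must add the $k$ displacements whose only nonzero component is $e^{\otimes k}$.

LEMMA 6. *On a sector, $G(u',T_ku)=B(u',u)$, where*
$$G(u',u):=\sum_l\frac{\rho_l}R\langle v_l',K^{-1}v_l\rangle,$$
$$B(u',u):=\sum_l\lambda_l\big(X'+b(v'_l)\big)\big(X+b(v_l)\big)+\sum_l(\lambda-\lambda_l)\langle\hat v'_l,\hat v_l\rangle,$$
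*with $X:=\sum_l\chi(v_l)$ and $X':=\sum_l\chi'(v'_l)$.*

PROOF. We have $G(u',u)=\sum_l\langle u'^l,(K^{\otimes k})^{-1}u^l\rangle$. The spaces $U_A$ are orthogonal for this form, so we may replace $T_k$ by $T$ in dimension $k$. By (2),
$$\langle v',K^{-1}O\Phi\rangle=\langle\hat v'+\chi'(v')e,\Phi\rangle,\qquad Jv=\hat v+\chi(v)e+\text{constant}.$$
The constant contributes nothing, since it is killed by $L$ and is orthogonal to $e$ and $\hat v'$. Thus $G(u',Tu)=\langle\Phi',L^{(k)}\Phi\rangle$, where
$$\Phi=X\,e_1\otimes\cdots\otimes e_k+\sum_le_1\otimes\cdots\otimes\hat v_l\otimes\cdots\otimes e_k$$
and $\Phi'$ is defined in the same way from $X'$ and the $v_l'$. Expanding with $\hat v_l,\hat v'_l\perp e_l$ gives $B$. □

### 3.2. *Proof of Theorem 3*

The operator $T$ and the sign of $\kappa$ are unchanged if we rescale the interval or multiply $\mu$ by a constant.

(a) Work with the uniform probability on $[-1,1]$, and put $\rho:=(1-a)/(1+a)$. The equilibrium is $\pm\rho/2$, and it is balanced. For $e=(-1,1)$ we have $Ke=\rho e$ and $\Lambda e=(2/\rho)e$. For $v=(1,1)$,
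$$\chi(v)=\tfrac12(1-\rho),\qquad\chi'(v)=\tfrac12(1-\rho^2),\qquad b(v)=-\tfrac12,\qquad\|\hat v\|^2=\tfrac1{12}.$$
Apply Lemma 6, first with $\sum v_l=0$ and then with all the $v_l$ equal. This gives the eigenvalues
$$\alpha_k=\frac{k+2}6\rho^{k-2}\quad(k\ge2),\qquad\alpha_k'=\rho^{k-2}\Big(\frac{P_k}2+\frac{k-1}6\Big)\quad(k\ge1),$$
where $P_k:=(k(1-\rho)-1)(k(1-\rho^2)-1)$. Since $Je$ has no jump and $OJe=\rho e/12$, the $k$ remaining displacements have eigenvalue $(k-1)\rho^{k-1}/6$. This is 0 for $k=1$ and less than $\alpha_k$ otherwise.

The condition on $a$ reads $\rho<2^{-1/8}$. As $\alpha_{10}=2\rho^8$, Theorem 1 shows that it is necessary and gives the instability statement.

Now assume $\rho<2^{-1/8}$. The log-concave sequence $(k+2)2^{-(k-2)/8}$ takes the values $5.997\ldots$, $6$ and $5.960\ldots$ at $k=9,10,11$. So every $\alpha_k$ is less than 1. Next, $\alpha_1'=\rho^2/2$, and $\alpha'_k\le\alpha_k$ if $k\ge2$ and $P_k\le1$.

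If $P_k>1$, then $k\ge3$ and both factors of $P_k$ are positive. Set $y:=(k-2)|\log\rho|$, so that $(k-1)/6=1/6+y/(6|\log\rho|)$.

*Case 1* ($\rho\le0.85$). Both $1-\rho$ and $2-3\rho$ are at most $|\log\rho|$, so the first factor of $P_k$ is at most $y$. Likewise the second is at most $2y$. Hence $e^y\alpha_k'\le y^2+1.03y+1/6$.

*Case 2* ($\rho>0.85$). The two factors are at most $y+1-2\rho$ and $2y+1-2\rho^2$. Hence $e^y\alpha'_k\le(y-0.7)(y-0.2)+2y+1/6$.

In both cases $\alpha_k'\le e^{-y}(y^2+1.1y+0.35)$. The maximum of this function on $[0,\infty)$, reached at $y=1.42\ldots$, is below $0.96$. Theorem 1 completes the proof of (a).

(b) Let the cells have lengths $1,r,1$, with the middle one centered at 0. Then $x=(-r,0,r)$. The equilibrium equation is $r(1+ar)=(1+r)/2$, that is, $2ar^2=1-r$. Therefore
$$\zeta_1-\zeta_2=(1+ar)-(r+2a)=a(2r^2+r-2).$$
So $x$ is balanced exactly when $r=(\sqrt{17}-1)/4$, which corresponds to $a=a^*$.

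For $a\ne a^*$, the application following Theorem 2 gives instability. For $a=a^*$, the form $G$ is symmetric and positive definite, and the Appendix shows that
$$B(u,u)\le0.9\,G(u,u)\quad\text{on every sector.}\tag{7}$$
Thus all eigenvalues of all the $T_k$ have real part at most $0.9$, and Theorem 1 applies.

(c) The Appendix shows that $\kappa>0$ for every $n\ge3$, so Theorem 2 applies. □

### 3.3. *Back to the stochastic algorithm*

When the grid is stable, $X^t$ converges to it conditionally a.s., in the Kushner–Clark sense ([5], Theorem 1). In the other direction we have the following.

PROPOSITION 7. *In each unstable case of Theorem 3, $\mathbb P(X^t\to x^{\otimes d})=0$.*

PROOF. We use a special case of Theorem 2.2.4 of [9]. Consider an algorithm with positive square-summable steps and bounded martingale noise, whose mean function has a Lipschitz derivative near an unstable zero. Suppose that, on the event of convergence to this zero, the conditional second moment of the repelling component of the noise has a positive lower limit. Then that event is null.

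By Theorem 4 of [5], the derivative of $h_d$ is made of cell volumes and integrals of smooth functions over faces. Near the grid, each face is cut out of a median hyperplane by finitely many smoothly varying half-spaces, none of which is bounded by that hyperplane. So these integrals are Lipschitz in the weights.

In each case there is a real $w\ne0$ with $w^{\mathsf T}\nabla h_d=-\theta w^{\mathsf T}$, $\theta>0$. This linear form depends only on the repelling component. At the grid, its value on the noise is, up to sign, the centered variable $\Psi:=\sum w_{\mathbf i}^l\Psi^l_{\mathbf i}$, in the notation of Proposition 1.

If $\Psi$ vanished, that proof would give $w^{\mathsf T}Z^{\otimes d}T=0$. Then $w^{\mathsf T}Z^{\otimes d}=-\theta w^{\mathsf T}$, which is impossible. So the variance is positive at the grid, and by continuity it is bounded below nearby. □

## 4. Concluding remarks

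The proof of Theorem 2 gives no estimate of the first unstable dimension, and it says nothing against the stability of the planar grid with eight neighbors. We have not decided the case of an unbalanced equilibrium with $\kappa\le0$, which requires $n\ge5$. In particular, we do not know whether balance is always necessary for stability in every dimension.

## APPENDIX

PROOF OF (7). We use Lebesgue measure on cells of lengths $1,r,1$, with $r=0.780776\ldots$ and $\zeta=1+ar$.

For the odd vector $e=(-1,0,1)/\sqrt2$, the eigenvalues of $K$ and $\Lambda$ are $1/\zeta$ and $1/r$. With $v=(y,w,y)$,
$$\sqrt2\,b=-(y+rw),\qquad\sqrt2\,\chi=(1-r)y,\qquad\sqrt2\,\chi'=(1-r)y+\frac{2ar}{1-2a^2}(w-2ay).$$
For the even vector $e=(r,-2,r)/N$, where $N^2=2r(r+2)$, they are $(1+r)/\zeta-1$ and $(r+2)/r^2$. With $v=(-y,0,y)$,
$$Nb=-ry,\qquad N\chi=r(1-r)y,\qquad N\chi'=r^2y.$$
Set $\bar\chi:=(\chi+\chi')/2$ and $\epsilon:=\lambda_lb+8\bar\chi$. Using the norm dual to $\|v\|^2=v_1^2+rv_2^2+v_3^2$, we obtain these rounded values:

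| $e_l$ | $\rho_l$ | $\lambda_l$ | $\lambda_l\lVert b\rVert^2$ | $\lVert\bar\chi\rVert^2$ | $\lVert\epsilon\rVert^2$ |
|---|---|---|---|---|---|
| odd | 0.87689 | 1.28078 | 0.82019 | 0.02125 | 0.02623 |
| even | 0.56155 | 4.56155 | 0.32019 | 0.01755 | 0.02214 |

In both rows $\lambda_l<4.6$, and
$$\rho_l\le e^{-\lambda_l/10},\qquad\lambda_l\|b\|^2\le\tfrac56,\qquad\|\bar\chi\|^2\le0.019\,\rho_l\lambda_l,\qquad\|\epsilon\|^2\le0.024\,\rho_l\lambda_l.$$

Normalize $u$ so that $\sum\rho_l\|v_l\|^2=R$. The eigenvalues of $K$ lie in $(0,1]$, so $G(u,u)\ge1$. Put $\bar X:=\sum\bar\chi(v_l)$ and $\bar E:=\sum\epsilon(v_l)$. The Cauchy–Schwarz inequality gives $\bar X^2\le0.019\lambda R$ and $\bar E^2\le0.024\lambda R$.

The first sum in $B(u,u)$ is at most
$$\sum\lambda_l(\bar X+b(v_l))^2=\sum\lambda_lb(v_l)^2+(\lambda-16)\bar X^2+2\bar X\bar E,$$
and $2\bar X\bar E\le4\bar X^2+\bar E^2/4$. Also $\|\hat v_l\|^2\le\|v_l\|^2/12$ and $R/\rho_l\le e^{-(\lambda-\lambda_l)/10}$. Altogether,
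$$B(u,u)\le\frac56\max_l\Big(1+\frac{\lambda-\lambda_l}{10}\Big)e^{-(\lambda-\lambda_l)/10}+\lambda e^{-\lambda/10}\big(0.019(\lambda-12)_++0.006\big).$$
If $\lambda\le12$, this is at most $5/6+0.06/e<0.9$. If $\lambda=12+10y$ with $y\ge0$, it is at most $e^{-y}(0.72+1.11y+0.58y^2)$. The maximum of this function, reached at $y=0.86\ldots$, is below $0.9$. □

PROOF THAT $\kappa>0$ WHEN $a=1$. Use Lebesgue measure and set $p_0=p_{n+1}=0$. The point $x_i$ is the midpoint of $C_{i-1}\cup C_i\cup C_{i+1}$. Hence $g_i=(p_{i-1}+p_{i+2})/2$, and the Voronoi condition says that $p_{i-1}+3p_i+p_{i+1}$ does not depend on $i\in I$. Rescale so that this constant is 5, and put $y_i:=p_i-1$. Then
$$y_0=-1,\qquad y_{i-1}+3y_i+y_{i+1}=0,\qquad\zeta_i=3-2y_i.$$
Let $N:=\lceil n/2\rceil$. By symmetry, $y_i=-\theta_iy_{i-1}$ for $1\le i\le N$. Here $\theta_N=2/3$ if $n$ is odd, $\theta_N=1/4$ if $n$ is even, and $\theta_i=1/(3-\theta_{i+1})$. In particular $y_1>0>y_2$, so $x$ is not balanced. This settles $n=3,4$.

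Let $n\ge5$. We have $\theta_i\in[4/11,3/7]$ for $i<N$, and $\theta_1\in[11/29,7/18]$. It follows that
$$\frac56\le p_i\le\frac{25}{18},\qquad p_1p_2\le\frac{25}{18}\cdot\frac{25}{29}<\frac65,\qquad\sum_{i=2}^N|y_i|\le\frac74|y_2|\le\frac7{24}.$$
Put $m_i:=p_i\zeta_i\in[25/9,25/8]$ and $v_i:=m_i\log(3/\zeta_i)$. On the above range, $1.75\le v_i/y_i\le2.42$. Since $\theta_i\le2/3$, the numbers $v_1,\dots,v_N$ alternate in sign and decrease in modulus, with $v_1>0$.

Let $V_j$ and $M_j$ be the partial sums of the $v_i$ and the $m_i$, and set $V_*:=V_n/2$, $M_*:=M_n/2$. For $j<N$, the alternating series bounds give $0<V_*\le v_1$ and $V_j\le v_1$, and also $V_j\ge V_*$ when $j$ is odd. Multiplying $\varphi^*-K\varphi^*=\psi$ by $m_i$ and summing over $i\le j$ gives
$$R_j:=p_jp_{j+1}(\varphi^*_{j+1}-\varphi^*_j)=V_j-V_*M_j/M_*.$$
By symmetry,
$$\frac\kappa2=\sum_{j<N}\frac{(\zeta_{j+1}-\zeta_j)R_j}{g_jp_jp_{j+1}}.$$

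The terms with odd $j$ are nonnegative. For $j=1$ we have $\zeta_2-\zeta_1=p_3=2g_1$. Since $M_*\ge m_1+m_2+m_3/2$, we also have $R_1\ge v_1(1-m_1/M_*)\ge\frac47v_1$. The first term is therefore at least $\frac{20}{21}v_1$.

For even $j$ we have $R_j\le v_1$ and $\zeta_{j+1}-\zeta_j=-2(|y_j|+|y_{j+1}|)$. As $p_{j+1}\ge1$, the denominator is at least $(5/6)^2$. These terms add up to at least $-\frac{36}{25}\cdot\frac7{12}v_1=-\frac{21}{25}v_1$. Since $\frac{20}{21}>\frac{21}{25}$, we conclude that $\kappa>0$. □
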